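\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\poly}{poly}

\title{Matching Moments after Transport: Testable Learning beyond Light Tails and a Sharp Degree Bound}
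\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gollakota, Klivans and Kothari \cite{GKK} showed that functions of a constant number of halfspaces can be testably learned in time $d^{\widetilde O(\eps^{-(1+\alpha)/\alpha})}$ with respect to any anticoncentrated target with $\alpha$-strictly subexponential tails. Their tester needs the moments of the data to agree with those of the target almost exactly. Later tolerant testers are guaranteed to accept data that is close to the target in total variation.

We strengthen this theorem in two ways. First, for functions of $p$ halfspaces, our tester accepts every marginal that can be coupled to the target so that, in each fixed direction, the displacement is at most $\poly(\eps/p)$ except with probability $c\eps$. The radius does not depend on the dimension. Every point may therefore move a distance proportional to $\sqrt d$, and the marginal need not have any finite moment. Second, for every $p$ the running time is $d^{O(k)}$ with $k=\Theta((p/\eps)^{(1+\alpha)/\alpha})$, which we show is the worst-case sandwiching degree up to a constant factor.

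The tester is a semidefinite program that moves the sample points before it matches moments. As a consequence we learn to error $\opt+\eps$ in time $d^{\poly(p/\eps)}$ over a class of dependent distributions with only $2+\gamma$ moments.
\end{abstract}

\section{Introduction}

An agnostic learner for a class $\cC$ receives arbitrarily labeled examples and must return a hypothesis whose error is within $\eps$ of $\opt$, the best error attained in $\cC$. The efficient agnostic learners we know rely on assumptions about the marginal distribution, and a user cannot tell from the output whether these assumptions held. In the testable learning model of Rubinfeld and Vasilyan \cite{RV}, the learner comes with a tester. The learner must succeed on every distribution that the tester accepts, and the tester must accept a specified target marginal $D^*$.

Gollakota, Klivans and Kothari \cite{GKK} gave a general recipe for this model: compare the low-degree moments of the sample with those of $D^*$, and then run polynomial regression. The recipe is sound when the class has low-degree sandwiching polynomials. Their main learning theorem \cite[Theorems 1.4 and 5.2]{GKK} applies it to functions of a constant number of halfspaces, over targets of the following kind. A \emph{slab} of width $\delta$ is a set $\{x: a\le \ip{u,x}\le a+\delta\}$ with $\|u\|=1$.

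\begin{definition}[{cf.\ \cite[Definition 5.1]{GKK}}]\label{def:target}
Let $\alpha>0$ and $K,L\ge1$. A distribution on $\R^d$ has \emph{$\alpha$-strictly subexponential tails} with constant $K$ if $\E|\ip{u,x}|^j\le (Kj^{1/(1+\alpha)})^j$ for all unit $u$ and all integers $j\ge1$. It is \emph{$L$-anticoncentrated at scale $\delta$} if every slab of width $\delta$ has mass at most $L\delta$. It is \emph{$L$-anticoncentrated} if this holds at every scale.
\end{definition}

A tester is useful to the extent that it accepts, and this one accepts very little. It rejects a Gaussian sample after we add a little independent heavy-tailed noise to each coordinate. The tolerant testers of \cite{GSSV,KSTV} can delete a small fraction of outliers, so they accept marginals that are close to $D^*$ in total variation. This does not cover the example, whose total variation distance from the Gaussian tends to $1$ with the dimension. Yet the noise barely affects any single halfspace.

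\subsection{Our results}

We give a tester that accepts such perturbations, and we determine the degree at which it has to work. Write $\cC_p$ for the class of arbitrary Boolean functions of $p$ halfspaces. In this introduction $\alpha$, $K$ and $L$ are constants.

\paragraph{Testable learning up to transport.} We measure a perturbation by its size in the worst fixed direction.

\begin{definition}\label{def:close}
A distribution $D$ is \emph{$(\rho,\tau)$-close} to $D^*$ if there are jointly distributed $x\sim D$ and $x^*\sim D^*$, and an event $\cE$ of probability at least $1-\tau$, such that
\[
\E[\one_\cE\ip{u,x-x^*}^2]\le\rho^2\qquad\text{for every unit vector }u.
\]
\end{definition}

The case $\rho=0$ is closeness in total variation. For $\rho>0$, every point may move a distance $\rho\sqrt d$, in a way that depends on the point. The second moment is only a convenience. If some coupling has $\Prb[|\ip{u,x-x^*}|>\rho]\le\tau$ for each unit $u$, then $D$ is $(4\rho,4\tau)$-close to $D^*$ (Lemma~\ref{lem:prob}).

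\begin{theorem}[Main theorem; see Theorem~\ref{thm:main}]\label{thm:main-intro}
Let $D^*$ be anticoncentrated with $\alpha$-strictly subexponential tails. For all $p$ and $\eps$, there is a tester-learner pair for $\cC_p$ with excess error $\eps$ and with time and sample complexity
\[
d^{O((p/\eps)^{(1+\alpha)/\alpha})}.
\]
The tester accepts every marginal that is $(c(\eps/p)^{3/2},\,c\eps)$-close to $D^*$, where $c>0$ is a constant.
\end{theorem}

The excess error is measured on the actual, perturbed distribution. The hypotheses on $D^*$ are those of \cite{GKK}. As there, the tester ignores the labels and knows $D^*$ only through its low-degree moments.

\paragraph{The sandwiching degree of functions of halfspaces.} The running time above improves on earlier work even when there is no perturbation. The degree in \cite{GKK} is $\widetilde O(\eps^{-(1+\alpha)/\alpha})$ for constant $p$, where the hidden logarithmic factor is raised to a power proportional to $p$. Klivans, Stavropoulos and Vasilyan \cite{KSV} obtained a polynomial dependence on $p$, with degree $\widetilde O(p^{5/2}/\eps^2)^{(1+\alpha)/\alpha}$. We improve both bounds and give a matching lower bound.

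\begin{theorem}[See Theorems~\ref{thm:upper} and~\ref{thm:lower}]\label{thm:degree-intro}
For $D^*$ as above, every $f\in\cC_p$ has polynomials $P_-\le f\le P_+$ of degree $O((p/\eps)^{(1+\alpha)/\alpha})$ with $\E_{D^*}[P_+-P_-]\le\eps$. For every $\alpha>0$ there is a target for which this is optimal up to a constant factor.
\end{theorem}

For Gaussian and isotropic strongly logconcave targets we have $\alpha=1$. The degree is then $O(p^2/\eps^2)$, compared with $\widetilde O(p^5/\eps^4)$ in \cite{KSV}.

\paragraph{Applications: heavy-tailed distributions.} Theorem~\ref{thm:degree-intro} shows that plain moment matching cannot beat the exponent $(1+\alpha)/\alpha$, which blows up as $\alpha\to0$. Transport sometimes can, because its running time depends only on the tails of some nearby distribution.

\begin{corollary}[See Corollary~\ref{cor:heavy}]\label{cor:heavy-intro}
Let $x=A\xi$ be anticoncentrated, where $\|A\|\le1$ and the coordinates of $\xi$ are martingale differences. Fix $\gamma>0$. If $\E|\xi_j|^{2+\gamma}=O(1)$ for all $j$, then $\cC_p$ is testably learnable with respect to the law of $x$ in time $d^{\poly(p/\eps)}$. If $\E e^{c|\xi_j|^\gamma}=O(1)$ for a constant $c>0$, the time is $d^{\widetilde O(p^2/\eps^2)}$. Ordinary agnostic learning is possible in the same time without knowing $A$ or the law of $\xi$.
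\end{corollary}

The martingale condition holds for centered product distributions and for all distributions that are invariant under sign changes of the coordinates. For $p=1$, the exponent $\widetilde O(1/\eps^2)$ nearly matches the statistical query lower bound for Gaussians \cite{DKPZ}.

\paragraph{Comparison to the techniques of \cite{GKK,KSV}.} We would like to move the sample points slightly so that their moments match those of $D^*$. This is a nonconvex problem. We relax it by sending each point to a \emph{pseudo-measure}, which gives a semidefinite program. The relaxation is good enough because we only need facts about one direction at a time, and nonnegative univariate polynomials are sums of squares. The learner runs regression on the means of the pseudo-measures. Its features are therefore not polynomials in the input, and they depend on the whole sample.

For the degree bound, \cite{GKK,KSV} work at a single scale in the $p$-dimensional span of the normal vectors, and they pay for its dimension. We use the fact that a typical point is close to very few of the $p$ hyperplanes. A coarse noisy observation of the point settles most of the signs. The remaining normals span a smaller space, in which a finer observation is affordable. Repeating this gives a total cost that does not grow with $p$.

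\subsection{Related work}

Sandwiching polynomials for functions of halfspaces go back to \cite{DKN,GOWZ,KM}. Our smoothing kernel, and the passage from smoothed functions to Taylor polynomials, come from the multivariate FT-mollification of Diakonikolas, Kane and Nelson \cite{DKN}. Spending effort only on unresolved bits is a familiar idea from noisy computation \cite{FRPU}. Degree $\widetilde O(p^2/\eps^2)$ was recently obtained for Gaussian polynomial threshold functions of degree $p$ \cite{PTF}, which include parities of $p$ halfspaces.

Robust statistics has studied outliers combined with small displacements \cite{NGS}. Pittas and Pensia \cite{PP} measure displacements in the worst fixed direction, much as in Definition~\ref{def:close}. These works concern estimation and not learning with arbitrary labels. Searching for a corrected sample by sum-of-squares methods is due to \cite{HL,KSS}, and moment relaxations of optimal transport appear in \cite{MN}.

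Beyond strictly subexponential tails, polynomial approximation remains possible under Carleman's condition at a much higher degree \cite{KM,KW}. Product distributions in a known basis are handled for ordinary agnostic learning in \cite{BOW}. Tester-learners with weaker guarantees, such as $O(\opt)+\eps$ or $(1+c)\opt+\eps$, are known for logconcave marginals \cite{GKSV,DKM}. Our guarantee is always $\opt+\eps$.

\section{Preliminaries}

\subsection{Notation and conventions}

A function $f\in\cC_p$ has the form
\[
f(x)=g(\sgn t_1(x),\dots,\sgn t_p(x)),\qquad t_j(x)=\ip{w_j,x}+\theta_j,\quad \|w_j\|=1,
\]
with $g:\{\pm1\}^p\to\{\pm1\}$. We write $\Pi$ for the orthogonal projection onto the span of the $w_j$. For a multi-index $I$, the monomial $z_I$ has degree $|I|$. From now on, constants are absolute unless they carry a subscript such as $\alpha$. Complexity bounds assume $d\ge2$ and omit a factor polynomial in the bit length of the examples.

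Given $\alpha$, $K$ and a scale $0<\delta\le1/p$, we set
\begin{equation}\label{eq:k}
k=\text{the least even integer}\ \ge(110K/\delta)^{(1+\alpha)/\alpha},\qquad \Psi(s)=\frac{(20s/\delta)^k}{k!}.
\end{equation}
Then $k\ge1/\delta\ge p$. Since $k!\ge(k/e)^k$ and $20e/110<1/2$, we also have
\begin{equation}\label{eq:k-facts}
Kk^{1/(1+\alpha)}\le\delta k/110,\qquad \Psi\big(Kk^{1/(1+\alpha)}\big)\le2^{-k}\le\delta .
\end{equation}

\subsection{Learning models}

For a distribution $\cD$ on $\R^d\times\{\pm1\}$, let $\err(h)=\Prb_\cD[h(x)\ne y]$ and $\opt=\inf_{f\in\cC}\err(f)$.

\begin{definition}[Testable learning, after \cite{RV,GKSV}]
A pair of algorithms \emph{testably learns} $\cC$ up to excess error $\eps$ with respect to a family of marginals if the following hold for every $\cD$.
\begin{itemize}
\item (Soundness.) If the tester accepts with probability at least $0.01$, then with probability at least $0.99$ the learner outputs $h$ with $\err(h)\le\opt+\eps$.
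\item (Completeness.) If the marginal of $\cD$ is in the family, the tester accepts with probability at least $0.99$.
\end{itemize}
Our time bounds also cover the evaluation of $h$.
\end{definition}

The analysis of $L_1$ regression in \cite{KKMS} applies to arbitrary features.

\begin{theorem}[\cite{KKMS}]\label{thm:kkms}
Let $(\Phi,y)$ be a random pair in $\R^N\times\{\pm1\}$. Given $m$ independent copies, fit a linear function of $\Phi$ to $y$ in absolute loss and apply the threshold with least empirical error. The expected error of the resulting classifier is at most
$\frac12\inf_a\E|y-\ip{a,\Phi}|+O(\sqrt{N/m})$.
\end{theorem}

\subsection{Band-limited functions}

A bounded smooth function $F$ has \emph{bandwidth} $\Lambda$ if its restriction to every unit-speed line extends to an entire function of exponential type at most $\Lambda$. Linear combinations and composition with orthogonal projections preserve bandwidth, and bandwidths add under multiplication. Bernstein's inequality \cite[Chapter 11]{Boas} states that such a function satisfies $|\partial_u^jF|\le\Lambda^j\sup|F|$ for every unit $u$ and every $j$.

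\begin{lemma}[A variant of the kernel in \cite{DKN}]\label{lem:kernel}
For every $r\ge1$ there is a rotation-invariant distribution $\kappa_r$ on $\R^r$ such that $\zeta\sim\kappa_r$ has the following properties.
\begin{enumerate}
\item[(a)] For bounded measurable $h$, the function $x\mapsto\E h(x+\zeta/\Lambda)$ has bandwidth $\Lambda$.
\item[(b)] $\E\ip{u,\zeta}^4\le C_0r^2$ for every unit $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varphi(\xi)$ be the multiple of $(1-4\|\xi\|^2)_+^2$ with $\|\varphi\|_2=1$. Its unitary inverse Fourier transform $\psi$ is real and radial. Let $\kappa_r$ have density $\psi^2$.

By Plancherel, $\|\partial_u^i\psi\|_2\le2^{-i}$. The Leibniz rule and Cauchy--Schwarz give $\|\partial_u^j(\psi^2)\|_1\le1$. So the $j$th directional derivatives of the function in (a) are at most $\Lambda^j\sup|h|$, which proves (a).

For (b), let $\xi$ be uniform in the unit ball and put $s=1-\|\xi\|^2$. The gradient of $\varphi$ is Lipschitz, so Plancherel and rescaling give
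\[
\E\zeta_1^4=\|\partial_1^2\varphi\|_2^2=16\,\frac{\E(8\xi_1^2-4s)^2}{\E s^4}.
\]
Here $\E s^j=\prod_{i=1}^j\frac{2i}{r+2i}$ and $\E\xi_1^4=\frac3{(r+2)(r+4)}$. The numerator is $O(r^{-2})$ and the denominator is $\Omega(r^{-4})$.
\end{proof}

\subsection{Pseudo-measures}

A \emph{pseudo-measure} of degree $k$ is a linear functional $\cM$ on the polynomials of degree at most $k$ in $z\in\R^d$ that is nonnegative on squares. This is a semidefinite constraint on the numbers $\cM[z_I]$. Evaluation at a point is an example. Nonnegative univariate polynomials are sums of squares, so
\begin{equation}\label{eq:univariate}
\cM[q(\ip{u,z})]\ge0\qquad\text{whenever } q\ge0\text{ on }\R\text{ and }\deg q\le k.
\end{equation}

\section{Sandwiching degree of functions of halfspaces}

We first approximate $f$ by a band-limited function, with a pointwise error bound that does not involve a distribution. We then pass to polynomials, and finally show that the resulting degree is optimal.

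\subsection{A band-limited approximator}

Define $\omega(t)=(1+|t|/\delta)^{-8/7}$. What matters about the exponent is that $\omega$ is integrable.

\begin{lemma}\label{lem:sieve}
For every $f\in\cC_p$ there is a function $F:\R^d\to[-1,1]$ of bandwidth $2/\delta$, depending only on $\Pi x$, such that for all $x$,
\[
|F(x)-f(x)|\le C_1\sum_{j=1}^p\omega(t_j(x)).
\]
\end{lemma}
\begin{proof}
We let $F(x)$ be the expected output of a randomized procedure. Choose an integer $\ell_0\ge0$ with $2^{8\ell_0}\ge p$, and put $b_\ell=2^{7\ell}\delta$. Initially all indices $j\in[p]$ are active. For $\ell=\ell_0,\ell_0-1,\dots,0$, round $\ell$ is as follows.
\begin{enumerate}
\item Let $V$ be the span of the active $w_j$. Draw a fresh $\zeta\sim\kappa_{\dim V}$ in $V$ and set $Z=2^\ell\delta\zeta$. If $V=\{0\}$, set $Z=0$.
\item For each active $j$ with $|t_j(x+Z)|>b_\ell$, record $\sgn t_j(x+Z)$ and make $j$ inactive.
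\item If more than $2^{8(\ell-1)}$ indices remain active, abort and output $0$.
\end{enumerate}
If round $0$ does not abort, every sign has been recorded, and we output $g$ of the recorded signs.

We first bound the bandwidth. Fix a transcript, that is, a list of the signs recorded in each round. Its probability is a product with one factor for each round. The factor for round $\ell$ is the probability that the projection of $x+Z$ onto a fixed space $V$ lies in a fixed set. By Lemma~\ref{lem:kernel}(a) it has bandwidth $2^{-\ell}/\delta$. These bandwidths sum to at most $2/\delta$, and $F$ is a finite linear combination of such products.

Now fix $x$ and put $e_{j\ell}=(1+|t_j(x)|/b_\ell)^{-4}$. Condition on any history that reaches round $\ell$ with $j$ active. Then $\dim V\le2^{8\ell}$, so Lemma~\ref{lem:kernel}(b) gives
\[
\E\ip{w_j,Z}^4\le C_02^{20\ell}\delta^4=C_02^{-8\ell}b_\ell^4 .
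\]
Recording the wrong sign for $j$ requires $|\ip{w_j,Z}|>b_\ell+|t_j(x)|$. By Markov's inequality this has probability at most $C_02^{-8\ell}e_{j\ell}$.

The probability that $j$ stays active is $O(e_{j\ell})$. This is trivial when $|t_j(x)|\le2b_\ell$. Otherwise staying active requires $|\ip{w_j,Z}|\ge(b_\ell+|t_j(x)|)/3$, and we use the fourth moment again. Applying Markov's inequality to the number of active indices, round $\ell$ aborts with probability $O(2^{-8\ell})\sum_je_{j\ell}$.

The output is $f(x)$ unless the procedure aborts or records a wrong sign. Hence
\[
|F(x)-f(x)|\le O(1)\sum_{j}\sum_{\ell\ge0}2^{-8\ell}e_{j\ell}.
\]
Put $s=|t_j(x)|/\delta$. If $s\le1$, the inner sum is $O(1)$. If $s>1$, it is at most
\[
\sum_{2^{7\ell}\le s}2^{20\ell}s^{-4}+\sum_{2^{7\ell}>s}2^{-8\ell}=O(s^{-8/7}).\qedhere
\]
\end{proof}

\subsection{Upper bound}

We will apply the upper bound to measures produced by the tester, so we isolate the two properties it needs.

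\begin{definition}
Let $B\ge1$. A finite measure $\mu$ on $\R^d$ is \emph{$B$-regular} if every slab of width $\delta$ has mass at most $BL\delta$, and $\int\Psi(\ip{u,x})\,d\mu\le B\delta$ for every unit $u$.
\end{definition}

By \eqref{eq:k-facts}, a distribution is $1$-regular if it has $\alpha$-strictly subexponential tails with constant $K$ and is $L$-anticoncentrated at scale $\delta$.

\begin{lemma}\label{lem:bump}
For every $\theta\in\R$ there is a univariate polynomial $q_\theta$ of degree $k$ such that:
\begin{enumerate}
\item[(a)] $q_\theta(s)\ge\omega(s+\theta)$ for all $s$;
\item[(b)] the coefficient of $s^j$ has absolute value at most $C_2\delta^{-j}/j!$;
\item[(c)] $\int q_\theta(\ip{u,x})\,d\mu=O(BL\delta)$ for every $B$-regular $\mu$ and every unit $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\zeta\sim\kappa_1$. The ratio $\omega(t+\delta\zeta)/\omega(t)$ lies between $(1+|\zeta|)^{-8/7}$ and $(1+|\zeta|)^{8/7}$. So some constant multiple $\bar\omega(t)$ of $\E\,\omega(t+\delta\zeta)$ satisfies $\omega\le\bar\omega\le C_2\omega$. It has bandwidth $1/\delta$, and hence $|\bar\omega^{(j)}|\le C_2\delta^{-j}$. Set
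\[
q_\theta(s)=\sum_{j<k}\bar\omega^{(j)}(\theta)\frac{s^j}{j!}+C_2\frac{(s/\delta)^k}{k!}.
\]
This satisfies (b). Taylor's theorem gives
\[
\omega(s+\theta)\le q_\theta(s)\le C_2\,\omega(s+\theta)+2C_2\Psi(s),
\]
which includes (a). Cutting $\R^d$ into slabs of width $\delta$ gives
\[
\int\omega(\ip{u,x}+\theta)\,d\mu\le2BL\delta\sum_{i\ge0}(1+i)^{-8/7}=O(BL\delta),
\]
and (c) follows.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $f\in\cC_p$ there are polynomials $P_-\le f\le P_+$ of degree at most $k$ such that $\int(P_+-P_-)\,d\mu=O(BpL\delta)$ for every $B$-regular $\mu$.
\end{theorem}
\begin{proof}
Take $F$ from Lemma~\ref{lem:sieve}, and let $P$ be its Taylor polynomial of degree $k-1$ at the origin. Bernstein's inequality on the line through $0$ and $\Pi x$ gives
\[
|F(x)-P(x)|\le Q(x):=\frac{(2\|\Pi x\|/\delta)^k}{k!}.
\]
Since $k$ is even, $Q$ is a polynomial. By Lemmas~\ref{lem:sieve} and~\ref{lem:bump}(a), the polynomials
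\[
P_\pm(x)=P(x)\pm\Big(Q(x)+C_1\sum_{j=1}^pq_{\theta_j}(\ip{w_j,x})\Big)
\]
sandwich $f$. Let $U$ be a $\frac12$-net of the unit sphere in the range of $\Pi$, with $|U|\le5^p\le5^k$. Then $\|\Pi x\|\le2\max_{u\in U}\ip{u,x}$, so
\[
Q(x)\le5^{-k}\sum_{u\in U}\Psi(\ip{u,x}).
\]
Thus $\int Q\,d\mu\le B\delta$. Lemma~\ref{lem:bump}(c) bounds the other $p$ terms.
\end{proof}

Taking $\delta$ to be a small multiple of $\eps/(pL)$ gives error $\eps$ at degree $O(KLp/\eps)^{(1+\alpha)/\alpha}$. This is the first half of Theorem~\ref{thm:degree-intro}.

\subsection{Lower bound}

Let $D_\alpha$ be the distribution on $\R$ with density proportional to $e^{-|t|^{1+\alpha}}$. It is anticoncentrated and has $\alpha$-strictly subexponential tails. Its $n$-point Gauss quadrature is a probability measure that agrees with $D_\alpha$ on polynomials of degree less than $2n$. The weights of the quadrature are values of the Christoffel function of $D_\alpha$. By the estimates of Levin and Lubinsky \cite[Theorem 1.1]{LL}, every node in a fixed interval $[-R,R]$ has weight at least $c_{\alpha,R}\,n^{-\alpha/(1+\alpha)}$.

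\begin{theorem}\label{thm:lower}
For all integers $p,m\ge1$ there is a function $f$ of $p$ halfspaces on $\R$ such that all polynomials $P_-\le f\le P_+$ of degree at most $m$ satisfy
\[
\E_{D_\alpha}[P_+-P_-]\ge\min\{1,\ c_\alpha\,p\,m^{-\alpha/(1+\alpha)}\}.
\]
\end{theorem}
\begin{proof}
Use the quadrature with $m+1$ nodes, and let $R^2=2\E_{D_\alpha}t^2$. By Markov's inequality, the nodes in $[-R,R]$ have total weight at least $1/2$. Choose $p$ of them, or all of them if there are fewer. Let $f$ change sign exactly at the chosen nodes. By continuity, $P_+-P_-\ge2$ at each chosen node, and $P_+-P_-\ge0$ at the others. The quadrature integrates $P_+-P_-$ exactly, so the claim follows from the bound on the weights.
\end{proof}

The same bound holds for the product $D_\alpha^{\otimes d}$, since we can average $P_\pm$ over the last $d-1$ coordinates.

\section{Testable learning via transport}

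We now state the main theorem in full. For $\eps\in(0,1)$ and a sufficiently small constant $c>0$, set
\begin{equation}\label{eq:params}
\tau=c\eps,\qquad\delta=\frac{\tau}{pL},\qquad\rho=\sqrt{L\delta^3}=\frac{(c\eps/p)^{3/2}}{L},
\end{equation}
and define $k$ by \eqref{eq:k}. Thus $k=O(KLp/\eps)^{(1+\alpha)/\alpha}$.

\begin{theorem}\label{thm:main}
Suppose $D^*$ has $\alpha$-strictly subexponential tails with constant $K$ and is $L$-anticoncentrated at scale $\delta$. Given the moments of $D^*$ of degree at most $k$, the class $\cC_p$ can be testably learned up to excess error $\eps$ with respect to the family of all marginals that are $(\rho,\tau)$-close to $D^*$. The time and sample complexity are $d^{O(k)}$.
\end{theorem}

We begin with the tester's program and show that it is feasible for close marginals. Next we show that any solution yields accurate features on the sample, and that such features yield a hypothesis. The last subsection puts these steps together.

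\subsection{The transport program}

The input is a tuple $x_1,\dots,x_n\in\R^d$, where $n=d^{Ck}$ for a large constant $C$. The variables are pseudo-measures $\cM_0,\cM_1,\dots,\cM_n$ of degree $k$. For $i\ge1$, think of $\cM_i$ as the destination of $x_i$, and of $\lambda_i=\cM_i[1]$ as the fraction of $x_i$ that we keep. The functional $\cM_0$ represents the part of the target that receives no point. With $\Delta_j=\delta\,j!\,(\delta/(20\sqrt d))^j$, the constraints are
\begin{align}
&\lambda_i\le1\ \text{ for }1\le i\le n,\qquad \frac1n\sum_{i=1}^n\lambda_i\ge1-4\tau,\tag{P1}\label{P1}\\
&\frac1n\sum_{i=1}^n\cM_i\big[(z-x_i)(z-x_i)^\top\big]\preceq4\rho^2I_d,\tag{P2}\label{P2}\\
&\Big|\frac1n\sum_{i=0}^n\cM_i[z_I]-\E_{D^*}z_I\Big|\le\Delta_{|I|}\qquad\text{for all }|I|\le k.\tag{P3}\label{P3}
\end{align}

This is a semidefinite program of size $d^{O(k)}$. Call it \emph{feasible with slack} if it has a solution when $4\tau$, $4\rho^2$ and $\Delta_j$ are replaced by $3\tau$, $2\rho^2$ and $\Delta_j/2$. The feasible set is bounded, because \eqref{P3} bounds the sum of the positive semidefinite moment matrices. If there is slack, the set also contains a ball whose radius has polynomial bit length. To see this, shrink a solution slightly and add a small multiple of the Gaussian measure to each $\cM_i$.

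The ellipsoid method \cite{GLS} therefore gives a deterministic \emph{solver} that runs in time $d^{O(k)}$. It returns either a solution or $\bot$, and it returns a solution whenever the program is feasible with slack.

\begin{lemma}\label{lem:complete}
Let $x_1,\dots,x_n$ be independent draws from a distribution that is $(\rho,\tau)$-close to $D^*$. Then the program is feasible with slack, except with probability $\tau/1000$.
\end{lemma}
\begin{proof}
Extend the $x_i$ to independent copies $(x_i,x_i^*,\cE_i)$ of the coupling, and put $v_i=x_i-x_i^*$. Call $i$ \emph{kept} if $\cE_i$ holds and $\|v_i\|^2\le d\rho^2/\tau$. Since $\E[\one_{\cE_i}\|v_i\|^2]\le d\rho^2$, each index is kept with probability at least $1-2\tau$. Let $\cM_i$ be evaluation at $x_i^*$ if $i$ is kept, and $0$ otherwise. Let $\cM_0$ be the sum of the evaluations at the remaining $x_i^*$. We check the three tightened constraints with Chebyshev's inequality.

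More than $3\tau n$ indices are dropped with probability at most $2/(n\tau)$.

The matrix in \eqref{P2} has expectation at most $\rho^2I_d$. Its expected squared Frobenius distance from its expectation is at most $d^2\rho^4/(n\tau)$. So it is at most $2\rho^2I_d$ except with probability $d^2/(n\tau)$.

Finally, $\frac1n\sum_{i=0}^n\cM_i$ is the empirical distribution of $n$ independent draws from $D^*$. For $|I|=j\le k$, H\"older's inequality and \eqref{eq:k-facts} give
\[
\frac{(\E_{D^*}z_I^2)^{1/2}}{\Delta_j}\le\frac{(2Kk^{1/(1+\alpha)})^j}{\Delta_j}\le\frac{(k\sqrt d)^j}{\delta\,j!}\le\frac{(e\sqrt d)^k}{\delta}.
\]
There are at most $(d+1)^k$ monomials, so the tightened \eqref{P3} fails with probability at most $d^{O(k)}/(n\delta^2)$. Since $1/\tau\le1/\delta\le k$, all three probabilities are small enough when $C$ is large.
\end{proof}

\subsection{Feasibility implies accurate features}

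Here the points $x_1,\dots,x_n$ are arbitrary. Call vectors $\Phi_1,\dots,\Phi_n\in\R^N$ \emph{$\eta$-accurate} for these points if for every $f\in\cC_p$ there is an $a\in\R^N$ with
\[
\frac1n\sum_{i=1}^n|f(x_i)-\ip{a,\Phi_i}|\le\eta .
\]

Given pseudo-measures satisfying \eqref{P1} and \eqref{P2}, let $G=\{i\ge1:\lambda_i\ge1/2\}$. By \eqref{P1}, $G$ misses at most $8\tau n$ of the indices $1,\dots,n$. For $i\in G$, define the \emph{repaired point} $z_i=\cM_i[z]/\lambda_i\in\R^d$. Let $\mu$ put mass $1/n$ on each repaired point. Let $\Phi_i$ list the monomials of degree at most $k$ evaluated at $z_i$ if $i\in G$, and let $\Phi_i=0$ otherwise.

For $i\in G$ and a unit vector $u$, expanding the square gives
\[
\cM_i[\ip{u,z-x_i}^2]=\cM_i[\ip{u,z-z_i}^2]+\lambda_i\ip{u,z_i-x_i}^2 .
\]
Both terms are nonnegative. So \eqref{P2}, Markov's inequality and $\rho^2=L\delta^3$ imply
\begin{equation}\label{eq:moves}
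\frac1n\sum_{i\in G}\cM_i[\ip{u,z-z_i}^2]\le4L\delta^3,\qquad
\frac1n\#\{i\in G:|\ip{u,z_i-x_i}|>\delta\}\le8L\delta .
\end{equation}
The polynomial $\Psi$ is convex. Applying \eqref{eq:univariate} to $\Psi$ minus its tangent at $\ip{u,z_i}$ gives $\lambda_i\Psi(\ip{u,z_i})\le\cM_i[\Psi(\ip{u,z})]$. Hence
\begin{equation}\label{eq:jensen}
\int\Psi(\ip{u,z})\,d\mu\le\frac2n\sum_{i=0}^n\cM_i[\Psi(\ip{u,z})].
\end{equation}

\begin{lemma}\label{lem:regular}
If \eqref{P1}--\eqref{P3} hold, then $\mu$ is $O(1)$-regular.
\end{lemma}
\begin{proof}
Fix a unit vector $u$. The coefficients of $\ip{u,z}^j$ have total absolute value at most $d^{j/2}$. So for any polynomial $q(s)=\sum_{j\le k}a_js^j$, constraint \eqref{P3} gives
\begin{equation}\label{eq:transfer}
\frac1n\sum_{i=0}^n\cM_i[q(\ip{u,z})]\le\E_{D^*}q(\ip{u,z})+\delta\sum_j|a_j|\,j!\,(\delta/20)^j .
\end{equation}
Recall that $D^*$ is $1$-regular. For $q=\Psi$ the right side is at most $2\delta$, so \eqref{eq:jensen} gives $\int\Psi(\ip{u,z})\,d\mu\le4\delta$.

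For the slab condition, fix $\theta$ and let $J=\{i\in G:|\ip{u,z_i}+\theta|\le\delta\}$. For $i\in J$ and every real $s$,
\[
1\le4q_\theta(s)+\frac{(s-\ip{u,z_i})^2}{\delta^2}.
\]
Indeed, both terms are nonnegative. If the second is less than $1$, then $|s+\theta|\le2\delta$, and so $q_\theta(s)\ge3^{-8/7}>1/4$. Now substitute $s=\ip{u,z}$, apply $\cM_i$ using \eqref{eq:univariate}, and sum over $J$. Adding nonnegative terms for the other indices, we get
\[
\frac{|J|}{2n}\le\frac4n\sum_{i=0}^n\cM_i[q_\theta(\ip{u,z})]+\frac1{n\delta^2}\sum_{i\in G}\cM_i[\ip{u,z-z_i}^2].
\]
The first term is $O(L\delta)$ by \eqref{eq:transfer} and Lemma~\ref{lem:bump}(b),(c). The second is at most $4L\delta$ by \eqref{eq:moves}.
\end{proof}

\begin{lemma}\label{lem:accurate}
If \eqref{P1} and \eqref{P2} hold and $\mu$ is $B$-regular, then $\Phi_1,\dots,\Phi_n$ are $O(B\tau)$-accurate.
\end{lemma}
\begin{proof}
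Fix $f\in\cC_p$, and let $a$ be the coefficient vector of $P_+$ from Theorem~\ref{thm:upper}. Then
\[
\frac1n\sum_{i=1}^n|f(x_i)-\ip{a,\Phi_i}|\le8\tau+\frac2n\#\{i\in G:f(x_i)\ne f(z_i)\}+\int(P_+-f)\,d\mu .
\]
If $f(x_i)\neq f(z_i)$, then for some $j$ we have $|t_j(z_i)|\le\delta$ or $|\ip{w_j,z_i-x_i}|>\delta$. By regularity and \eqref{eq:moves}, the middle term is $O(BpL\delta)$. So is the last term, by Theorem~\ref{thm:upper}. Finally, $pL\delta=\tau$.
\end{proof}

\subsection{From sample features to a hypothesis}

The features are defined only on the sample. To classify a new point, we insert it into the sample and compute the features again.

\begin{lemma}\label{lem:learn}
Let $\eta\in(0,1)$ and $n\ge2N/\eta^3$. Suppose a deterministic algorithm maps each $n$-tuple of points to $\bot$ or to features in $\R^N$. Suppose that on $n$ independent draws from the marginal of $\cD$, it returns $\eta$-accurate features with probability at least $1-\eta$. Then with probability $0.99$ one can find $h$ with $\err(h)\le\opt+O(\eta)$, using $\poly(n)$ time, examples and calls to the algorithm.
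\end{lemma}
\begin{proof}
Let $m=\lceil N/\eta^2\rceil\le\eta n$. Draw examples $(x_i,y_i)_{i\le n}$ and independent uniform indices $i_0,i_1,\dots,i_m\in[n]$. If $i_0\in\{i_1,\dots,i_m\}$, which has probability at most $\eta$, let $h\equiv1$. Otherwise define $h(x)$ as follows. Replace $x_{i_0}$ by $x$ and run the algorithm, answering $1$ if it returns $\bot$. Apply the regression of Theorem~\ref{thm:kkms} to $(\Phi_{i_s},y_{i_s})_{s=1}^m$, and return its prediction at $\Phi_{i_0}$.

The function $h$ does not depend on $(x_{i_0},y_{i_0})$, which is an independent draw from $\cD$. Therefore
\[
\E[\err(h)]=\Prb[h(x_{i_0})\ne y_{i_0}].
\]
When $h$ is evaluated at $x_{i_0}$, it uses the features of the original tuple, and these do not depend on the indices.

Fix $f\in\cC_p$. Condition on the $n$ examples and suppose their features are $\eta$-accurate. The pairs $(\Phi_{i_s},y_{i_s})$ for $0\le s\le m$ are independent draws from the uniform distribution on the $n$ pairs $(\Phi_i,y_i)$. By Theorem~\ref{thm:kkms}, the regression errs at $i_0$ with probability at most
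\[
\frac1n\#\{i:f(x_i)\neq y_i\}+O(\eta).
\]
Average over the examples and add $2\eta$ for the two exceptional events. Taking the infimum over $f$ gives $\E[\err(h)]\le\opt+C_3\eta$.

By Markov's inequality, $\err(h)\le\opt+(C_3+1)\eta$ with probability $\Omega(\eta)$. Generate $O(1/\eta)$ independent hypotheses, and keep the one that does best on $O(\eta^{-2}\log(2/\eta))$ fresh examples.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The tester runs the solver on $\lceil5/\tau\rceil$ independent unlabeled samples of size $n$. It accepts if no run returns $\bot$. Completeness follows from Lemma~\ref{lem:complete} and a union bound.

For soundness, let $\cD$ be arbitrary. If the solver returns $\bot$ with probability greater than $\tau$, the tester accepts with probability at most $e^{-5}<0.01$. Otherwise, by Lemmas~\ref{lem:regular} and~\ref{lem:accurate}, the solver yields $O(\tau)$-accurate features with probability at least $1-\tau$. Their dimension is $N\le(d+1)^k$. Lemma~\ref{lem:learn} with $\eta=O(\tau)$ then gives a learner with error $\opt+O(\tau)$. The hidden constant does not depend on $c$, so this is at most $\opt+\eps$ when $c$ is small. Every step takes time $d^{O(k)}$.
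\end{proof}

\section{Learning over heavy-tailed distributions}

\subsection{Agnostic learning without a target}

If anticoncentration is assumed and need not be tested, then for $\alpha=1$ we do not need to know $D^*$. We use the following theorem of Diakonikolas, Hopkins, Pensia and Tiegel.

\begin{theorem}[{\cite[Theorem 1.6]{DHPT}}]\label{thm:dhpt}
There is a constant $C_4\ge1$ with the following property. If $D^*$ has mean zero and $1$-strictly subexponential tails with constant $K$, then for every even $k$ the polynomial $(C_4K\sqrt k)^k\|u\|^k-\E_{D^*}\ip{u,z}^k$ is a sum of squares in $u$.
\end{theorem}

\begin{theorem}\label{thm:agnostic}
Let $\tau,\delta,\rho$ be as in \eqref{eq:params}. Suppose the marginal of $\cD$ is $L$-anticoncentrated at scale $\delta$ and is $(\rho,\tau)$-close to some $D^*$ as in Theorem~\ref{thm:dhpt}. An algorithm that knows only $K,L,p,\eps$ learns $\cC_p$ to error $\opt+\eps$, with probability $0.99$, in time $d^{O((KLp/\eps)^2)}$.
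\end{theorem}
\begin{proof}
Put $K'=3C_4K$, and define $k$ and $\Psi$ by \eqref{eq:k} with $\alpha=1$ and constant $K'$. Replace \eqref{P3} by the semidefinite constraint that
\begin{equation}\label{eq:sos}
(K'\sqrt k)^k\|u\|^k-\frac1n\sum_{i=0}^n\cM_i[\ip{u,z}^k]\quad\text{is a sum of squares in }u.
\end{equation}

Consider the solution built in Lemma~\ref{lem:complete}. View the difference between the empirical and true $k$th moment tensors of $D^*$ as a $d^{k/2}\times d^{k/2}$ matrix $H$. We have $\E\|H\|_F^2\le d^k(K\sqrt{2k})^{2k}/n$, so $\|H\|\le(K\sqrt k)^k$ except with probability $\tau$. In that case $(K\sqrt k)^k\|u\|^k-\ip{u^{\otimes k/2},Hu^{\otimes k/2}}$ is a sum of squares. Adding the polynomial from Theorem~\ref{thm:dhpt} shows that \eqref{eq:sos} holds even with its first term halved. So the solver finds a solution with probability $1-O(\tau)$.

For any solution, \eqref{eq:sos}, \eqref{eq:k-facts} and \eqref{eq:jensen} give $\int\Psi(\ip{u,z})\,d\mu\le2\delta$ for all unit $u$. Slabs have VC dimension $O(d)$. So, except with probability $\tau$, every slab of width $3\delta$ contains at most $4L\delta n$ of the $x_i$. By \eqref{eq:moves}, every slab of width $\delta$ then has $\mu$-mass at most $12L\delta$. Thus $\mu$ is $12$-regular, and Lemmas~\ref{lem:accurate} and~\ref{lem:learn} finish the proof.
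\end{proof}

\subsection{Applications}

\begin{corollary}\label{cor:heavy}
Let $D$ be the law of $x=A\xi$, where $A\in\R^{d\times r}$ has operator norm at most $1$ and $\E[\xi_j\mid\xi_1,\dots,\xi_{j-1}]=0$ for all $j$. Suppose $D$ is $L$-anticoncentrated. Let $\rho_0=(c\eps/p)^{3/2}/(8L)$, and let $R\ge1$ satisfy
\[
\E[\xi_j^2\one_{|\xi_j|>R}]\le\rho_0^2\qquad\text{for all }j.
\]
Then $\cC_p$ can be testably learned with respect to $D$ up to excess error $\eps$ in time $d^{O((RLp/\eps)^2)}$. It can be agnostically learned over $D$ in the same time given only $R,L,p,\eps$.
\end{corollary}
\begin{proof}
Define
\[
\xi_j^*=\xi_j\one_{|\xi_j|\le R}-\E[\xi_j\one_{|\xi_j|\le R}\mid\xi_1,\dots,\xi_{j-1}],
\]
and let $D^*$ be the law of $x^*=A\xi^*$. The $\xi_j^*$ are martingale differences bounded by $2R$. By Azuma's inequality, $D^*$ has $1$-strictly subexponential tails with constant $O(R)$. It also has mean zero.

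The variables $\xi_j-\xi_j^*$ are martingale differences too, so they are uncorrelated. Each has second moment at most $\rho_0^2$. Hence $\E\ip{u,x-x^*}^2\le\rho_0^2$ for every unit $u$.

Use \eqref{eq:params} with $4L$ in place of $L$, so that $\rho_0\le\rho$ and $\rho_0^2=L\delta^3$. A slab of width $\delta$ has $D^*$-mass at most $3L\delta+\rho_0^2/\delta^2=4L\delta$. Theorem~\ref{thm:main}, with the moments of $D^*$ given to the tester, proves the first claim. Theorem~\ref{thm:agnostic} proves the second.
\end{proof}

If $\E|\xi_j|^{2+\gamma}=O(1)$, we may take $R=O_\gamma(\rho_0^{-2/\gamma})$. Under the exponential moment condition in Corollary~\ref{cor:heavy-intro}, we may take $R=O_\gamma(\log^{1/\gamma}(1/\rho_0))$. This proves that corollary. The algorithms never compute the truncation $\xi^*$. It serves only to show that the program is feasible.

\section{Discussion}

\subsection{Implications for sandwiching degree}

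Sandwiching degree can overestimate the complexity of testable learning even for the targets of \cite{GKK}. Take $D_\alpha^{\otimes d}$ with $0<\alpha<1$. It is anticoncentrated, since its one-dimensional marginals are logconcave with a common variance. By Theorem~\ref{thm:lower}, sandwiching $\cC_p$ requires degree $\Omega_\alpha((p/\eps)^{(1+\alpha)/\alpha})$. Yet Corollary~\ref{cor:heavy} learns $\cC_p$ in time $d^{\widetilde O_\alpha(p^2/\eps^2)}$. In particular, Theorem~\ref{thm:lower} bounds the degree of polynomials and is not a computational lower bound. We do not know whether the exponent $\widetilde O(p^2/\eps^2)$ can be attained for every target in Definition~\ref{def:target}.

\subsection{Limits of the tolerance}

The parameters in Theorem~\ref{thm:main} are of the order at which a perturbation starts to change concepts on an $\eps$ fraction of the points. This is clear for $\tau$. For $\rho$, take a Gaussian target with $d\ge p$, and negate each of the first $p$ coordinates whenever its absolute value is at most $\eps/p$. This coupling has $\rho=O((\eps/p)^{3/2})$, and it changes the parity of the $p$ signs with probability $\Omega(\eps)$.

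Two restrictions remain. Our tester still needs the moments of one reference distribution. Also, Definition~\ref{def:close} uses a single coupling for all directions. We leave open whether it suffices for each one-dimensional marginal, separately, to be close to that of the target.

\begin{thebibliography}{GOWZ10}

\bibitem[BOW10]{BOW} E.~Blais, R.~O'Donnell and K.~Wimmer. Polynomial regression under arbitrary product distributions. \emph{Machine Learning} 80, 2010.

\bibitem[Boa54]{Boas} R.~P. Boas. \emph{Entire Functions}. Academic Press, 1954.

\bibitem[DHPT24]{DHPT} I.~Diakonikolas, S.~Hopkins, A.~Pensia and S.~Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. arXiv:2410.21194.

\bibitem[DKM26]{DKM} I.~Diakonikolas, D.~Kane and M.~Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.

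\bibitem[DKN10]{DKN} I.~Diakonikolas, D.~Kane and J.~Nelson. Bounded independence fools degree-2 threshold functions. \emph{FOCS}, 2010.

\bibitem[DKPZ21]{DKPZ} I.~Diakonikolas, D.~Kane, T.~Pittas and N.~Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. \emph{COLT}, 2021.

\bibitem[FRPU94]{FRPU} U.~Feige, P.~Raghavan, D.~Peleg and E.~Upfal. Computing with noisy information. \emph{SIAM J. Comput.} 23, 1994.

\bibitem[GKK23]{GKK} A.~Gollakota, A.~Klivans and P.~Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. \emph{STOC}, 2023. arXiv:2211.13312.

\bibitem[GKSV23]{GKSV} A.~Gollakota, A.~Klivans, K.~Stavropoulos and A.~Vasilyan. Tester-learners for halfspaces: universal algorithms. arXiv:2305.11765.

\bibitem[GLS88]{GLS} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

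\bibitem[GOWZ10]{GOWZ} P.~Gopalan, R.~O'Donnell, Y.~Wu and D.~Zuckerman. Fooling functions of halfspaces under product distributions. \emph{CCC}, 2010.

\bibitem[GSSV24]{GSSV} S.~Goel, A.~Shetty, K.~Stavropoulos and A.~Vasilyan. Tolerant algorithms for learning with arbitrary covariate shift. \emph{NeurIPS}, 2024.

\bibitem[HL18]{HL} S.~Hopkins and J.~Li. Mixture models, robustness, and sum of squares proofs. \emph{STOC}, 2018.

\bibitem[KKMS08]{KKMS} A.~Kalai, A.~Klivans, Y.~Mansour and R.~Servedio. Agnostically learning halfspaces. \emph{SIAM J. Comput.} 37, 2008.

\bibitem[KM13]{KM} A.~Klivans and R.~Meka. Moment-matching polynomials. Preprint, 2013.

\bibitem[KSS18]{KSS} P.~Kothari, J.~Steinhardt and D.~Steurer. Robust moment estimation and improved clustering via sum of squares. \emph{STOC}, 2018.

\bibitem[KSTV25]{KSTV} A.~Klivans, K.~Stavropoulos, K.~Tian and A.~Vasilyan. The power of iterative filtering for supervised learning with (heavy) contamination. \emph{NeurIPS}, 2025.

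\bibitem[KSV26]{KSV} A.~Klivans, K.~Stavropoulos and A.~Vasilyan. Sandwiching polynomials for geometric concepts with low intrinsic dimension. arXiv:2602.24178.

\bibitem[KW25]{KW} F.~Koehler and B.~Wu. Constructive approximation under Carleman's condition, with applications to smoothed analysis. Preprint, 2025.

\bibitem[LL92]{LL} A.~L. Levin and D.~S. Lubinsky. Christoffel functions, orthogonal polynomials, and Nevai's conjecture for Freud weights. \emph{Constr. Approx.} 8, 1992.

\bibitem[Mau74]{Maurey} B.~Maurey. Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$. \emph{Ast\'erisque} 11, 1974.

\bibitem[MN24]{MN} O.~Mula and A.~Nouy. Moment-SoS methods for optimal transport problems. \emph{Numer. Math.}, 2024.

\bibitem[NGS24]{NGS} S.~Nietert, Z.~Goldfeld and S.~Shafiee. Robust distribution learning with local and global adversarial corruptions. \emph{COLT}, 2024.

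\bibitem[NOI26]{PTF} Near-optimal independence for fooling Gaussian PTFs. arXiv:2612.47788.

\bibitem[PP24]{PP} T.~Pittas and A.~Pensia. Optimal robust estimation under local and global corruptions: stronger adversary and smaller error. Preprint, 2024.

\bibitem[RV23]{RV} R.~Rubinfeld and A.~Vasilyan. Testing distributional assumptions of learning algorithms. \emph{STOC}, 2023.

\end{thebibliography}

\appendix

\section{Closeness from a bound in probability}

In the next lemma the event of a large displacement may depend on the direction, and no moments are assumed. The argument is a form of Maurey's factorization theorem \cite{Maurey}.

\begin{lemma}\label{lem:prob}
Let $\rho,\tau>0$. Suppose $x\sim D$ and $x^*\sim D^*$ are coupled so that $\Prb[|\ip{u,x-x^*}|>\rho]\le\tau$ for every unit $u$. Then $D$ is $(4\rho,4\tau)$-close to $D^*$.
\end{lemma}
\begin{proof}
Put $v=x-x^*$, and choose $R$ with $\Prb[\|v\|>R]\le\tau$. Let $W$ be the set of random variables $\lambda\in[0,1]$ that vanish when $\|v\|>R$ and have $\E\lambda\ge1-4\tau$. This set is convex and weakly compact in $L_2$.

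Fix a matrix $M\succeq0$ of trace $1$, and draw $u\sim\mathcal N(0,M)$ independently of $v$. For a fixed $v$ with $v^\top Mv>16\rho^2$, we have $\Prb_u[|\ip{u,v}|>2\rho]>0.6$. Also $\Prb[\|u\|>2]\le1/4$. So $|\ip{u,v}|>\rho\|u\|$ with probability at least $1/3$ over $u$. By the hypothesis and Fubini's theorem,
\[
\Prb[v^\top Mv>16\rho^2]\le3\tau .
\]
The indicator $\lambda$ of the event $\{\|v\|\le R,\ v^\top Mv\le16\rho^2\}$ therefore lies in $W$, and it satisfies $\E[\lambda\,v^\top Mv]\le16\rho^2$.

The map $(\lambda,M)\mapsto\E[\lambda\,v^\top Mv]$ is bilinear and continuous in each argument. By the minimax theorem, a single $\lambda\in W$ works for all $M$, so $\E[\lambda vv^\top]\preceq16\rho^2I_d$. Let $\cE$ be the event that an independent uniform number in $[0,1]$ is at most $\lambda$.
\end{proof}

\end{document}
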